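# Singular Volterra Integral Equations with Critical Coefficients and an Optimal Gronwall Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Volterra integral equations whose generator has the Lipschitz bound $L(s)(t-s)^{\beta-1}$, where $0<\beta<1$ and $L$ belongs to the critical space weak $L^{1/\beta}$. For $\frac1{1-\beta}<p<\infty$, we find the sharp bound on the tail of $L$ that guarantees well-posedness in $L^p$. A one-sided power singularity is extremal. For existence with bounded data there is a larger sharp bound, and a symmetric power singularity is extremal. For $L\in L^{1/\beta}$ and the same range of $p$, we find the exact exponential growth rate of the worst $L^p$ stability constant. It exceeds the rate for constant coefficients unless $p=\frac2{1-\beta}$. The main tool is a Gronwall inequality with constant one for nonnegative measurable coefficients. Its exponent is built from the inverse of the Beta function, which cannot be replaced by any smaller function.

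## 1. Introduction.

Let $0<\beta<1$. Our object is the controlled Volterra integral equation
$$y(t)=\eta(t)+\int_0^tf(t,s,y(s),u(s))\,ds,\qquad t\in[0,T].\tag{1.1}$$
In the terminology of Lin–Yong [12], this is the *state equation*, with *free term* $\eta$, *generator* $f$ and *control* $u$. The generator may be singular on the diagonal:
$$|f(t,s,y_1,u)-f(t,s,y_2,u)|\le\frac{L(s)\,|y_1-y_2|}{(t-s)^{1-\beta}}.\tag{1.2}$$

For $p>\frac1{1-\beta}$, Lin and Yong proved well-posedness in $L^p$ when $L\in L^q$ for some $q>1/\beta$. Their model coefficients behave like $|s-s_i|^{\alpha_i-1}$ near finitely many instants $s_i$, and for these the condition reads $\alpha_i+\beta>1$. In the borderline case $\alpha_i+\beta=1$, the coefficient lies only in weak $L^{1/\beta}$, and its size begins to matter. We measure this size by
$$[L]=\limsup_{\tau\to\infty}\ \tau\,\big|\{s\in[0,T]:L(s)>\tau\}\big|^{\beta}.\tag{1.3}$$
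A coefficient with $[L]<\infty$ may concentrate at infinitely many instants, or on a fractal set. This raises a question: *can such a coefficient be worse than one isolated power singularity of the same size?*

The question is tied to Gronwall inequalities with singular kernels. Henry [10] treated constant and power coefficients, and Webb [17] gave exponential bounds for subcritical powers. Medveď [13] and Zhu [18] removed the singularity by Hölder's inequality, obtaining bounds of the form $K\exp(K\int L^q)$ with $q>1/\beta$. Lin–Yong [12] obtained a finite sum under the same integrability. Kalinin [11] gave sharp bounds in terms of resolvent series. Exponential estimates of such series, under Kato-type or norm smallness conditions, are due to Bogdan–Jakubowski–Sydor [2] and, for quasi-metric kernels, to Frazier–Nazarov–Verbitsky [7].

At the critical exponent, the qualitative picture follows from standard tools. A coefficient in $L^{1/\beta}$ can be handled by subdividing the interval; see Theewis–Veraar [15] for this method in maximal regularity. A sufficiently small $[L]$ can be handled by O'Neil's inequalities [14]. The particular coefficient $cs^{-\beta}$ falls under Vainikko's spectral theory of cordial operators [16]. To our knowledge, these methods have not produced sharp constants for general coefficients.

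We show that the answer to the question is no. Let $B$ be the Beta function, let $\frac1{1-\beta}<p<\infty$, and put
$$\theta_p=\min\Big\{\frac1p,\ 1-\beta-\frac1p\Big\}.\tag{1.4}$$
Under (1.2) and a natural bound on $f(t,s,0,u)$, equation (1.1) is well-posed in $L^p$ if
$$B(\theta_p,\beta)\,[L]<1.\tag{1.5}$$
It has a solution for bounded data if
$$B\big(\tfrac{1-\beta}2,\beta\big)\,[L]<2^\beta.\tag{1.6}$$
Each conclusion fails for a power singularity when equality holds (Theorem 4.6). In the second case the failure is a complete blow-up, reminiscent of Baras–Goldstein [1]. Condition (1.5) controls a spectral radius, and it does not make the integral operator a contraction (Section 4.4).

We also prove that the worst $L^p$ stability constant among coefficients with $\int_0^TL^{1/\beta}\le A$ is
$$\exp\big[(\kappa(\theta_p)+o(1))A\big]\quad\text{as }A\to\infty,\qquad\text{where }\ \kappa(\theta)=\sup_{z>0}\,(z-\theta)B(z,\beta)^{1/\beta}\tag{1.7}$$
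(Theorem 4.2). Constant coefficients suggest the rate $\Gamma(\beta)^{1/\beta}$. That rate is correct only for $p=\frac2{1-\beta}$.

These results rest on a Gronwall inequality. For $\ell>0$, let $\sigma(\ell)$ be the positive root of $\ell B(\sigma,\beta)=1$, and let $\sigma(0)=0$. Suppose $L\ge0$ is measurable, $a\ge0$ is a constant, and $y\ge0$ is bounded, with $y(t)\le a+\int_0^tL(s)y(s)(t-s)^{\beta-1}ds$ on $[0,T]$. Then
$$y(t)\le a\exp\Big(\int_0^t\sigma\big(L(s)(t-s)^\beta\big)\frac{ds}{t-s}\Big)\tag{1.8}$$
whenever the integral is finite. For $\beta=1$ one has $\sigma(\ell)=\ell$, and (1.8) is the Gronwall–Bellman inequality. No value of $\sigma$ can be lowered, even at the cost of a constant factor in front.

Section 2 collects the facts we need about $\sigma$ and $\kappa$, together with an energy estimate. Section 3 proves (1.8), a two-point version, and a version for coefficients of either sign. Section 4 treats the state equation, and Section 5 closes with a few remarks.

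## 2. Preliminary

Throughout, $T>0$ and $\beta\in(0,1)$ are fixed, and
$$h=\frac{1-\beta}2,\qquad\gamma=\Gamma(\beta)^{1/\beta}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{p\to r}$ for the operator norm from $L^p(0,T)$ to $L^r(0,T)$. The letter $K$ denotes constants that may change from line to line. We call $p$ *admissible* if $\frac1{1-\beta}<p<\infty$. In that case $0<\theta_p\le h$, with equality only for $p=1/h$.

Let $\mathcal I\varphi(t)=\int_0^t(t-s)^{\beta-1}\varphi(s)ds$. We recall the theorem of Hardy–Littlewood [9].

**Lemma 2.1.** *If $p$ is admissible and $\frac1q=\frac1p+\beta$, then $\|\mathcal I\|_{q\to p}\le H_p$, where $H_p$ depends only on $p$ and $\beta$.*

For $x>0$, put
$$k(x)=(1-e^{-x})^{\beta-1}=\sum_{j\ge0}c_je^{-jx},\qquad c_0=1,\quad c_j=\frac{(1-\beta)\cdots(j-\beta)}{j!}>0.$$
The Laplace transform of $k$ is
$$b(z):=B(z,\beta)=\frac{\Gamma(z)\Gamma(\beta)}{\Gamma(z+\beta)}=\sum_{j\ge0}\frac{c_j}{z+j}.\tag{2.1}$$
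By analytic continuation, (2.1) holds for all $z\ne0,-1,-2,\dots$. Thus $b$ decreases from $0$ to $-\infty$ on $(-\beta,0)$, and from $+\infty$ to $0$ on $(0,\infty)$. Hence there is an increasing homeomorphism $\sigma:\mathbb R\to(-\beta,\infty)$ with
$$\sigma(0)=0,\qquad\ell\,b(\sigma(\ell))=1\quad(\ell\ne0).$$
The definition of $\kappa$ in (1.7) gives
$$\sigma(\ell)\le\theta+\kappa(\theta)\,\ell^{1/\beta},\qquad\ell\ge0,\ \theta>0.\tag{2.2}$$

**Lemma 2.2.** (i) *We have $\sigma(\ell)\ge\ell$ for all $\ell$, and $\sigma(\ell)\le\gamma\ell^{1/\beta}+\ell/\beta$ for $\ell\ge0$.*

(ii) *The function $\kappa$ is finite and continuous on $(0,\infty)$. Moreover, $\kappa(h)=\gamma$, and $\kappa(\theta)>\gamma$ for $0<\theta<h$.*

(iii) *For every $z>0$ there is $\theta\in(0,z)$ such that $\kappa(\theta)=(z-\theta)b(z)^{1/\beta}$.*

*Proof.* (i) Let $\ell\ne0$ and $\sigma=\sigma(\ell)$. By (2.1), $1/\ell>1/\sigma$. Since $\ell$ and $\sigma$ have the same sign, $\sigma>\ell$. Next, $k(x)\le(1+1/x)^{1-\beta}\le1+x^{\beta-1}$. For $\ell>0$ this gives
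$$1\le\frac\ell\sigma+\Big(\frac{\gamma\ell^{1/\beta}}\sigma\Big)^\beta\le\frac\ell\sigma+1-\beta+\beta\,\frac{\gamma\ell^{1/\beta}}\sigma,$$
which is the upper bound.

(ii) We have $k(x)=e^{hx}(2\sinh\frac x2)^{\beta-1}$ and $1\le\frac{\sinh v}v\le e^{v^2/6}$. Hence $1-\frac{x^2}{24}\le e^{-hx}x^{1-\beta}k(x)\le1$, and
$$1-\frac{\beta(\beta+1)}{24(z-h)^2}\le\frac{(z-h)^\beta b(z)}{\Gamma(\beta)}\le1,\qquad z>h.$$
So $\kappa(h)=\gamma$, and
$$(z-\theta)b(z)^{1/\beta}=\gamma\Big(1+\frac{h-\theta}z+O(z^{-2})\Big),\qquad z\to\infty.$$
Therefore $\kappa(\theta)$ is finite for $\theta>0$ and exceeds $\gamma$ for $\theta<h$. As a supremum of affine functions, $\kappa$ is convex, hence continuous.

(iii) The function $\Lambda=b^{-1/\beta}$ is strictly convex on $(0,\infty)$. Its convexity is a theorem of Elezović–Giordano–Pečarić [6]; see also [8]. We include a short verification by differences.

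Let $\psi=\Gamma'/\Gamma$ and $D(z)=\psi(z+\beta)-\psi(z)$. Put
$$g_1=\beta^2\frac{\Lambda''}\Lambda=D^2+\beta D',\qquad g_2(z)=D(z)+D(z+1)-\frac\beta z-\frac\beta{z+\beta}.$$
From $D(z)-D(z+1)=\frac\beta{z(z+\beta)}$ we obtain
$$g_1(z)-g_1(z+1)=\frac{\beta\,g_2(z)}{z(z+\beta)},$$
$$g_2(z)-g_2(z+1)=\beta\Big(\frac1z-\frac1{z+1+\beta}\Big)\Big(\frac1{z+\beta}-\frac1{z+1}\Big)>0.$$
Both functions vanish at infinity. Thus $g_2>0$, and then $g_1>0$.

Given $z$, let $\theta=z-\Lambda(z)/\Lambda'(z)$. Strict convexity and $\Lambda(0+)=0$ give $0<\theta<z$. The tangent line inequality reads $\Lambda(z')\ge\Lambda'(z)(z'-\theta)$, with equality at $z'=z$. So the supremum defining $\kappa(\theta)$ is attained at $z$. ∎

The next proof writes a completely monotone kernel as a superposition of exponentials and uses the associated quadratic energy. This device is classical; see Desch–Miller [4]. Convolutions are taken on $(0,\infty)$.

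**Lemma 2.3.** *Let $v_0\in\mathbb R^d$ and $\varphi\in L^1(0,\infty;\mathbb R^d)$, with $k*|\varphi|$ bounded, and put $v=v_0+k*\varphi$. Let $\ell$ be a real measurable function such that $\sigma(\ell(\cdot))\in L^1(0,\infty)$ and $\langle\varphi,v\rangle\le\ell|v|^2$ a.e. Then*
$$\Big|v_0+\int_0^\infty\varphi(x)dx\Big|\le|v_0|\exp\int_0^\infty\sigma(\ell(x))dx.$$

*Proof.* Let $\xi_j'=-j\xi_j+\varphi$, with $\xi_0(0)=v_0$ and $\xi_j(0)=0$ for $j\ge1$. Then
$$|\xi_j|\le|v_0|+\|\varphi\|_1,\qquad\sum_jc_j|\xi_j|\le|v_0|+k*|\varphi|,\qquad v=\sum_jc_j\xi_j.$$
In particular, $E=\sum_jc_j|\xi_j|^2$ is bounded. Integrate the identity for $\frac12(|\xi_j|^2)'$, multiply by $c_j$ and sum. Monotone and dominated convergence give
$$\frac12E(x)+\int_0^x\sum_jjc_j|\xi_j|^2=\frac12|v_0|^2+\int_0^x\langle\varphi,v\rangle.$$
So $E$ is locally absolutely continuous, and $\sum_j jc_j|\xi_j|^2<\infty$ a.e. We claim that, with $\sigma=\sigma(\ell(x))$,
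$$\ell|v|^2\le\sum_{j\ge0}c_j(\sigma+j)|\xi_j|^2.\tag{2.3}$$
This is trivial for $\ell=0$. For $\ell>0$ it is the Cauchy–Schwarz inequality, since $\sum_j c_j/(\sigma+j)=1/\ell$. For $\ell<0$, put
$$P=\sum_{j\ge1}\frac{c_j}{\sigma+j},\qquad Q=\sum_{j\ge1}c_j(\sigma+j)|\xi_j|^2.$$
Then $|v-\xi_0|^2\le PQ$ and $1/|\sigma|=1/|\ell|+P$. Hence
$$|\xi_0|^2\le\big(|v|+\sqrt{PQ}\big)^2\le\frac1{|\sigma|}\big(|\ell||v|^2+Q\big),$$
which is (2.3).

It follows that $E'\le2\sigma(\ell)E$ a.e. Since $E(0)=|v_0|^2$ and $|v_0+\int_0^x\varphi|^2=|\xi_0(x)|^2\le E(x)$, the lemma follows. ∎

For measurable $\ell:\mathbb R\to[0,\infty)$, define
$$Z(\ell)=1+\sum_{n\ge1}\int_{x_1<\dots<x_n}\prod_{i=1}^n\ell(x_i)\prod_{i=1}^{n-1}k(x_{i+1}-x_i)\,dx.$$
This quantity is invariant under translations of $\ell$.

If $\ell$ is bounded, then $v\mapsto k*(\ell v)$ is a contraction for the norm $\sup_{x\ge0}e^{-zx}|v(x)|$ once $b(z)\|\ell\|_\infty<1$. So $v=1+k*(\ell v)$ is solved by its Neumann series. We denote the solution for a constant $\ell\equiv c\in\mathbb R$ by $V_c$.

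**Lemma 2.4.** (i) *For every measurable $\ell\ge0$, we have $Z(\ell)\le\exp\int_{\mathbb R}\sigma(\ell(x))dx$.*

(ii) *For $c>0$ and $x,X\ge0$,*
$$V_c(x)\ge e^{\sigma(c)x},\qquad Z(c\mathbf 1_{[0,X]})\ge\frac c{\sigma(c)}\,e^{\sigma(c)X}.$$

*Proof.* (i) By monotone convergence and translation, we may assume that $\ell$ is bounded, with compact support in $[0,\infty)$. Let $v=1+k*(\ell v)$ and $\varphi=\ell v$. Then $Z(\ell)=1+\int_0^\infty\varphi$, and Lemma 2.3 applies.

(ii) Let $g(x)=e^{\sigma(c)x}$. Then $g(x)=c\int_{-\infty}^xk(x-x')g(x')dx'$. Since $k$ is decreasing, for $x\ge0$ the contribution of $x'<0$ is at most $g(0)=1$. Hence $g\le1+ck*g$, and iteration gives $g\le V_c$. Finally, use $Z(c\mathbf 1_{[0,X]})=1+c\int_0^XV_c$ and $c\le\sigma(c)$. ∎

We shall use the Marcinkiewicz theorem: a linear operator of weak types $(p_0,p_0)$ and $(p_1,p_1)$ is bounded on $L^p$ for $p_0<p<p_1$. Weak type bounds will come from a summation argument usually credited to Bourgain [3].

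**Lemma 2.5.** *Let $\varepsilon>0$ and $\frac1{p_\pm}=\frac1p\pm\varepsilon\in(0,1)$. Let $\mathcal W_M$, $M=0,1,\dots$, be integral operators with nonnegative kernels such that $\|\mathcal W_M\|_{p\to p_\pm}\le Ke^{\mp\varepsilon M}$. Then $\sum_M\mathcal W_M$ is of weak type $(p,p)$.*

*Proof.* Let $\eta\ge0$, $\|\eta\|_p=1$ and $\tau>0$. The sum of $\mathcal W_M\eta$ over $M\le p\log\tau$ has $L^{p_-}$ norm at most $K\tau^{\varepsilon p}$. The remaining sum has $L^{p_+}$ norm at most $K\tau^{-\varepsilon p}$. Since $(1\pm\varepsilon p)p_\pm=p$, Chebyshev's inequality shows that each sum exceeds $\tau/2$ on a set of measure at most $K\tau^{-p}$. ∎

## 3. Gronwall's Inequality

### 3.1. Nonnegative coefficients

Let $L:[0,T]\to[0,\infty)$ be measurable. On nonnegative functions, define
$$\mathcal A_Ly=\mathcal I(Ly),\qquad\mathcal R_L=\sum_{n\ge0}\mathcal A_L^n,$$
allowing the value $+\infty$. By Tonelli's theorem,
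$$\mathcal R_La(t)=a(t)+\int_0^tG_L(t,s)L(s)a(s)ds,\tag{3.1}$$
where, with $r_0=s$ and $r_{n+1}=t$,
$$G_L(t,s)=(t-s)^{\beta-1}+\sum_{n\ge1}\int_{s<r_1<\dots<r_n<t}\prod_{i=1}^nL(r_i)\prod_{i=0}^n(r_{i+1}-r_i)^{\beta-1}dr.\tag{3.2}$$
For $0\le s<t\le T$, let $\omega(r)=\frac{(t-r)(r-s)}{t-s}$, and put
$$S(t)=\int_0^t\sigma\big(L(r)(t-r)^\beta\big)\frac{dr}{t-r},\qquad S(t,s)=\int_s^t\sigma\big(L(r)\omega(r)^\beta\big)\frac{dr}{\omega(r)}.$$

**Theorem 3.1.** *For every measurable $L\ge0$ and all $0\le s<t\le T$,*
$$\mathcal R_L1(t)\le e^{S(t)},\qquad G_L(t,s)\le\frac{e^{S(t,s)}}{(t-s)^{1-\beta}}.$$

*Proof.* First substitute $x=\log\frac t{t-r}$. For $r<r'$, with images $x<x'$,
$$dr=(t-r)dx,\qquad(r'-r)^{\beta-1}=(t-r)^{\beta-1}k(x'-x).\tag{3.3}$$
Put $\ell(x)=L(r)(t-r)^\beta$ for $x>0$, and $\ell(x)=0$ otherwise. By (3.3), $\mathcal A_L^n1(t)$ is the $n$-th term of $Z(\ell)$. Thus $\mathcal R_L1(t)=Z(\ell)$, and Lemma 2.4(i) gives the first bound.

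For the second, substitute $x=\log\frac{r-s}{t-r}$. Now
$$dr=\omega(r)dx,\qquad r'-r=\frac{(t-r)(r'-s)}{t-s}\big(1-e^{-(x'-x)}\big).$$
Consequently,
$$\prod_{i=0}^n(r_{i+1}-r_i)=(t-s)\prod_{i=1}^n\omega(r_i)\prod_{i=1}^{n-1}\big(1-e^{-(x_{i+1}-x_i)}\big).$$
Inserting this in (3.2), we get
$$G_L(t,s)=(t-s)^{\beta-1}Z(\ell),\qquad\ell(x)=L(r)\omega(r)^\beta.\tag{3.4}$$
Lemma 2.4(i) applies again. ∎

**Corollary 3.2.** *Let $L,a,y\ge0$ be measurable, with $y\le a+\mathcal A_Ly$ on $[0,T]$.*

(i) *If $a$ is constant, $y$ is bounded and $S(t)<\infty$, then $y(t)\le ae^{S(t)}$.*

(ii) *We have*
$$y(t)\le a(t)+\int_0^t\frac{e^{S(t,s)}L(s)a(s)}{(t-s)^{1-\beta}}ds$$
*at every $t$ for which the same integral, with $y$ in place of $a$, is finite.*

*Proof.* Iteration gives $y\le\mathcal R_La+\mathcal A_L^ny$. In both cases Theorem 3.1 shows that $\sum_{n\ge1}\mathcal A_L^ny(t)<\infty$. Hence $y(t)\le\mathcal R_La(t)$, and we apply Theorem 3.1 once more. ∎

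If $L\in L^q$ with $q>1/\beta$, then $S(t,s)$ is bounded, by Lemma 2.2(i) and Hölder's inequality. The proviso in (ii) then holds for a.e. $t$ whenever $Ly\in L^1$. So the corollary covers the setting of the Gronwall lemma in [12], and replaces the finite sum there by one explicit term.

### 3.2. Coefficients of either sign, and optimality

The definition of $S(t)$ also makes sense for real $L$. By Lemma 2.2(i), the integral converges absolutely if $L\in L^q$ with $q>1/\beta$.

**Theorem 3.3.** *Let $q>1/\beta$, $L\in L^q(0,T;\mathbb R)$ and $F\in L^q(0,T;\mathbb R^d)$. Let $y=y_0+\mathcal IF$ with $y_0\in\mathbb R^d$, so that $\Gamma(\beta)F$ is the Caputo derivative of $y$. If $\langle F,y\rangle\le L|y|^2$ a.e., then*
$$|y(t)|\le|y_0|\,e^{S(t)},\qquad0<t\le T.$$

*Proof.* Fix $t$ and use (3.3), with $\varphi(x)=F(r)(t-r)^\beta$ and $\ell(x)=L(r)(t-r)^\beta$. Then
$$y(r)=y_0+(k*\varphi)(x),\qquad y(t)=y_0+\int_0^\infty\varphi.$$
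Likewise $(k*|\varphi|)(x)=\mathcal I|F|(r)$ and $\|\varphi\|_1=\mathcal I|F|(t)$. These are bounded by Hölder's inequality, so Lemma 2.3 applies. ∎

This estimates the difference of two solutions of a Caputo system under a one-sided Lipschitz condition. The scalar estimates of Diethelm–Tuan [5] use the extreme values of the coefficient, whereas here the coefficient is integrated. The bound also captures algebraic decay. Since $b$ has a simple zero at $-\beta$, the choice $L\equiv-1$ gives $S(t)=-\beta\log t+O(1)$ for large $t$. This is the decay order of the corresponding Mittag-Leffler function.

**Proposition 3.4.** *Let $c\ne0$. For $X>0$, let $L(s)=c(T-s)^{-\beta}$ on $[0,T-Te^{-X}]$ and $L=0$ elsewhere. Let $y_X$ be the bounded solution of $y=1+\mathcal I(Ly)$. Then $S(T)=\sigma(c)X$, and*
$$\limsup_{X\to\infty}\frac1X\log|y_X(T)|=\sigma(c).$$

*Proof.* The value of $S(T)$ is immediate, and Theorem 3.3 gives the upper bound. By (3.3), $y_X(T)=1+c\int_0^XV_c$. For large $\operatorname{Re}z$, the Laplace transform of this function of $X$ is
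$$\frac1z+\frac c{z^2(1-cb(z))}.$$
This meromorphic function has a pole at $\sigma(c)\ne0$. A smaller upper limit would make it holomorphic on a half-plane containing that pole. ∎

Thus no value $\sigma(c)$ can be lowered in Theorem 3.3, even if a constant factor is allowed. The same holds in Corollary 3.2(i) for $c>0$.

## 4. State Equation

From now on $L\ge0$. Lemma 2.1 and Hölder's inequality give, for admissible $p_1$ and $p_2$,
$$\|\mathcal A_L\|_{p_1\to p_2}\le H_{p_2}\|L\|_r,\qquad\text{provided }\ \frac1r=\beta+\frac1{p_2}-\frac1{p_1}\ge0.\tag{4.1}$$

### 4.1. Coefficients in $L^{1/\beta}$

**Lemma 4.1.** *Let $p$ be admissible and $0<\theta<\theta_p$. There is $K=K(\beta,p,\theta)$ such that*
$$\|\mathcal R_L\|_{p\to p}\le K(1+A)^2e^{\kappa(\theta)A}\qquad\text{whenever }\int_0^TL^{1/\beta}\le A.$$

*Proof.* Split $[0,T]$ into consecutive intervals $I_1,\dots,I_J$ with $H_p\|L\mathbf 1_{I_j}\|_{1/\beta}\le\frac12$ and $J\le1+(2H_p)^{1/\beta}A$. By (4.1), the operators $\mathcal Q_j=\sum_{n\ge0}(\mathbf 1_{I_j}\mathcal A_L\mathbf 1_{I_j})^n$ have norm at most $2$ on $L^p$. So the block $\mathbf 1_{I_j}\mathcal R_L\mathbf 1_{I_i}$ has norm at most $2$ for $i=j$. It vanishes for $i>j$.

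Let $i<j$, and put $t'=\sup I_i$, $t''=\inf I_j$ and $L'=L\mathbf 1_{(t',t'')}$. Each power of $\mathcal A_L$ is an integral over increasing chains of times. Cut each chain at its last point in $I_i$ and at its first point in $I_j$. This gives
$$\mathbf 1_{I_j}\mathcal R_L\mathbf 1_{I_i}=\mathcal Q_j\,\big(\mathbf 1_{I_j}\mathcal G\mathbf 1_{I_i}\big)\,L\mathbf 1_{I_i}\,\mathcal Q_i,\tag{4.2}$$
where $\mathcal G$ has kernel $G_{L'}$.

For $s\in I_i$ and $t\in I_j$, write $x=t'-s$, $x'=t-t''$ and $\lambda=t''-t'$. Then
$$\int_{t'}^{t''}\frac{dr}{\omega(r)}=\log\Big[\Big(1+\frac\lambda x\Big)\Big(1+\frac\lambda{x'}\Big)\Big].$$
Theorem 3.1, with (2.2) applied on $(t',t'')$, yields
$$G_{L'}(t,s)\le e^{\kappa(\theta)A}(\lambda+x+x')^{\beta-1}\Big(1+\frac\lambda x\Big)^\theta\Big(1+\frac\lambda{x'}\Big)^\theta.$$
Separating the cases $x,x'\ge\lambda$, then $x<\lambda$, then $x'<\lambda$, we obtain
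$$e^{-\kappa(\theta)A}G_{L'}(t,s)\le4^\theta(t-s)^{\beta-1}+P_1(x)P_2(x')+P_2(x)P_1(x'),\tag{4.3}$$
where
$$P_1(x)=(1+\lambda/x)^\theta\mathbf 1_{\{x<\lambda\}},\qquad P_2(x)=(\lambda+x)^{\beta-1}(1+\lambda/x)^\theta.$$
If $\lambda=0$, only the first term is present. If $\lambda>0$ and $\theta<\frac1r<1-\beta$, then in $L^r(0,\infty)$
$$\|P_1\|_r\le K\lambda^{1/r},\qquad\|P_2\|_r\le K\lambda^{\beta-1+1/r}.$$

Let $\frac1q=\frac1p+\beta$, and let $q'$ be the conjugate exponent of $q$. Both $r=p$ and $r=q'$ are allowed above, and $\frac1p+\frac1{q'}=1-\beta$. Hence the two rank-one kernels in (4.3) map $L^q$ to $L^p$, with bounds independent of $\lambda$. So does the first kernel, by Lemma 2.1.

Multiplication by $L\mathbf 1_{I_i}$ maps $L^p$ to $L^q$ with norm at most $1/(2H_p)$. Thus (4.2) has norm at most $Ke^{\kappa(\theta)A}$. Summing over the $J^2$ blocks completes the proof. ∎

Define
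$$N_p(A)=\sup\Big\{\|\mathcal R_L\|_{p\to p}:\ L\ge0,\ \int_0^TL^{1/\beta}\le A\Big\}.$$

**Theorem 4.2.** *For every admissible $p$,*
$$\lim_{A\to\infty}\frac{\log N_p(A)}A=\kappa(\theta_p).$$
*The limit equals $\Gamma(\beta)^{1/\beta}$ for $p=\frac2{1-\beta}$, and is strictly larger for every other admissible $p$.*

*Proof.* The upper bound follows from Lemma 4.1 and the continuity of $\kappa$.

For the lower bound, we may take $T=1$, replacing $L$ by $T^\beta L(T\,\cdot)$. Fix $z>\theta_p$ and put $c=1/b(z)$. For $\delta_0,\delta_1\in(0,\frac12]$, let
$$L'(r)=\frac{c\,\mathbf 1_{(\delta_0,1-\delta_1)}(r)}{r^\beta(1-r)^\beta},\qquad L=\delta_0^{-\beta}\mathbf 1_{(0,\delta_0)}+L',\qquad X=\log\frac{(1-\delta_0)(1-\delta_1)}{\delta_0\delta_1}.$$
Then $\int_0^1L^{1/\beta}=1+c^{1/\beta}X$. For $s<\delta_0$ and $t>1-\delta_1$, formulas (3.2) and (3.4) and Lemma 2.4(ii) give
$$G_L(t,s)\ge G_{L'}(1,0)=Z(c\mathbf 1_{[0,X]})\ge\frac cz\,e^{zX}.$$
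Testing (3.1) with $a=\mathbf 1_{(0,\delta_0)}$, we find
$$\|\mathcal R_L\|_{p\to p}\ge\frac cz\,\delta_0^{1-\beta-1/p}\,\delta_1^{1/p}\,e^{zX}.$$

One of $\delta_0,\delta_1$ carries the exponent $\theta_p$. Given $X>0$, choose that one to be $(1+e^X)^{-1}$ and the other to be $\frac12$. This is consistent with the formula for $X$, and gives $\|\mathcal R_L\|_{p\to p}\ge\frac c{2z}e^{(z-\theta_p)X}$. Taking $X=(A-1)b(z)^{1/\beta}$, we get
$$\liminf_{A\to\infty}\frac{\log N_p(A)}A\ge(z-\theta_p)b(z)^{1/\beta}.$$
Now take the supremum over $z$. The last assertion is Lemma 2.2(ii). ∎

For example, if $\beta=\frac12$, the rate is $\pi$ in $L^4$. In $L^8$ it is at least $3\pi^2/8$, as the choice $z=\frac12$ shows.

### 4.2. Coefficients in weak $L^{1/\beta}$

When $[L]>0$, the integral of $L^{1/\beta}$ is infinite. We shall therefore apply Lemma 4.1 to the parts of $L$ lying between two heights. Several copies of the same resolvent will occur in one product. The next lemma shows that, by causality, the exponential factor appears only once.

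**Lemma 4.3.** *Let $\theta>0$, and let $\frac1{p_0},\dots,\frac1{p_n}\in(\theta,1-\beta-\theta)$. Let $\mathcal B_1,\dots,\mathcal B_n$ be Volterra integral operators with nonnegative kernels. If $\int_0^TL^{1/\beta}\le A$, then*
$$\|\mathcal R_L\mathcal B_n\mathcal R_L\cdots\mathcal B_1\mathcal R_L\|_{p_0\to p_n}\le K(1+A)^{4n+4}e^{\kappa(\theta)A}\prod_{l=1}^n\|\mathcal B_l\|_{p_{l-1}\to p_l},$$
*where $K$ depends only on $\beta,\theta,n$ and the exponents.*

*Proof.* Split $[0,T]$ into $J\le1+A$ consecutive intervals $I_j$ with $\int_{I_j}L^{1/\beta}\le1$. Expand each of the $n+1$ resolvents into blocks $\mathbf 1_{I_{j_l}}\mathcal R_L\mathbf 1_{I_{i_l}}$, numbered from right to left. There are at most $J^{2n+2}$ terms. A term vanishes unless
$$i_0\le j_0\le i_1\le j_1\le\dots\le i_n\le j_n.$$
The $l$-th block involves $L$ only on $I_{i_l}\cup\dots\cup I_{j_l}$. By Lemma 4.1, its norm on $L^{p_l}$ is at most $K(1+A)^2e^{\kappa(\theta)(j_l-i_l+1)}$. Finally, $\sum_l(j_l-i_l+1)\le A+n+1$. ∎

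The following is the main result of this section.

**Theorem 4.4.** *Let $L\ge0$ be measurable, with $[L]<\infty$.*

(i) *For every admissible $p$, the operator $\mathcal A_L$ is bounded on $L^p$, and its spectral radius satisfies*
$$r_p(\mathcal A_L)\le B(\theta_p,\beta)\,[L].\tag{4.4}$$

(ii) *If (1.6) holds, then $\mathcal R_L$ is bounded from $L^{p_0}$ to $L^{p_1}$ for some admissible $p_0>p_1$.*

*Proof.* *Step 1. Decomposition by height.* Let $\mu>[L]^{1/\beta}$ and $W=L^{1/\beta}$. Choose $\tau_0>0$ such that $|\{W>\tau\}|\le\mu/\tau$ for $\tau\ge\tau_0$. Put
$$\Omega_0=\{W\le\tau_0\},\qquad\Omega_m=\{\tau_0e^{m-1}<W\le\tau_0e^m\}\quad(m\ge1).$$
Let $L_m=L\mathbf 1_{\Omega_m}$ and $L_{m,M}=L_m+\dots+L_M$. Write $\mathcal A_m$, $\mathcal A_{m,M}$ and $\mathcal R_{m,M}$ for the corresponding operators. The constants below do not depend on $m$ or $M$.

For $\tau_0\le\tau_1\le\tau_2$,
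$$\int_{\{\tau_1<W\le\tau_2\}}W\le\tau_1|\{W>\tau_1\}|+\int_{\tau_1}^{\tau_2}|\{W>\tau\}|\,d\tau\le\mu+\mu\log\frac{\tau_2}{\tau_1}.$$
Together with $\int_{\Omega_0}W\le\tau_0T$, this gives
$$\int_0^TL_{m,M}^{1/\beta}\le\mu(M-m)+K,\qquad0\le m\le M.\tag{4.5}$$

Also $L_m\le Ke^{\beta m}$ and $|\Omega_m|\le Ke^{-m}$. For admissible $p_1,p_2$ and $\nu=\frac1{p_1}-\frac1{p_2}$, estimate (4.1) therefore gives
$$\|\mathcal A_m\|_{p_1\to p_2}\le Ke^{\nu m}\quad\text{if }\nu\le\beta.\tag{4.6}$$
Summing a geometric series,
$$\|\mathcal A_{0,m}\|_{p_1\to p_2}\le Ke^{\nu m}\quad\text{if }0<\nu\le\beta.\tag{4.7}$$
By (4.6) and Lemma 2.5, $\mathcal A_L=\sum_m\mathcal A_m$ is of weak type $(p,p)$ for all admissible $p$. By interpolation, it is bounded on each of these spaces.

*Step 2. Choice of parameters.* Suppose that $b(\theta_p)[L]<1$. In Step 1, take $\mu<b(\theta_p)^{-1/\beta}$. Lemma 2.2(iii), with $z=\theta_p$, provides $\theta\in(0,\theta_p)$ such that $\kappa(\theta)\mu<\theta_p-\theta$. Choose $\zeta,\varepsilon>0$ and an integer $N$ with
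$$\kappa(\theta)\mu<\zeta,\qquad\varepsilon<\zeta,\qquad\zeta+\varepsilon<\theta_p-\theta,\qquad N\ge\zeta/\beta.\tag{4.8}$$

*Step 3. Grouping the terms of the Neumann series.* Expand $\mathcal A_L^n$, for $n>N$, into products $\mathcal A_{m_n}\cdots\mathcal A_{m_1}$. In each product, mark one factor with the largest index, and call that index $M$. Among the other factors, mark $N$ with the smallest indices, and let $m$ be the largest of these $N$ indices. Every unmarked factor then has its index in $[m,M]$.

All kernels are nonnegative, so
$$\sum_{n>N}\mathcal A_L^n\le\sum_{M\ge0}\mathcal W_M,\qquad\mathcal W_M=\sum_{m=0}^M\sum_{i=0}^N\mathcal W_{m,M,i},\tag{4.9}$$
where
$$\mathcal W_{m,M,i}=(\mathcal R_{m,M}\mathcal A_{0,m})^{N-i}\,\mathcal R_{m,M}\,\mathcal A_M\,\mathcal R_{m,M}\,(\mathcal A_{0,m}\mathcal R_{m,M})^i.$$
Indeed, each product occurs at least once in the expansion of the right-hand side.

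*Step 4. Estimate of the groups.* We apply Lemma 4.3 to $\mathcal W_{m,M,i}$, choosing the exponents from right to left. Start with the reciprocal exponent $\frac1p$. Lower it by $\zeta/N$ at each factor $\mathcal A_{0,m}$, and raise it by $\zeta\pm\varepsilon$ at the factor $\mathcal A_M$. The final value is $\frac1{p_\pm}=\frac1p\pm\varepsilon$. All values lie within $\zeta+\varepsilon$ of $\frac1p$, hence in $(\theta,1-\beta-\theta)$ by (4.8).

By (4.6) and (4.7), the product of the norms of these $N+1$ factors is at most $Ke^{\zeta m}e^{-(\zeta\pm\varepsilon)M}$. With (4.5), we get
$$\|\mathcal W_{m,M,i}\|_{p\to p_\pm}\le K(1+M-m)^{4N+8}\,e^{-(\zeta-\kappa(\theta)\mu)(M-m)}\,e^{\mp\varepsilon M}.$$
Summing over $m$ and $i$ gives $\|\mathcal W_M\|_{p\to p_\pm}\le Ke^{\mp\varepsilon M}$. By Lemma 2.5, (4.9) and the boundedness of $\mathcal A_L$, the operator $\mathcal R_L$ is of weak type $(p,p)$. The condition $b(\theta_p)[L]<1$ is open in $p$. Hence $\mathcal R_L$ is bounded on $L^p$, by interpolation.

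For general $L$, apply this to $cL$, where $c>0$ and $c\,b(\theta_p)[L]<1$. Positivity gives $c^n\|\mathcal A_L^n\|_{p\to p}\le\|\mathcal R_{cL}\|_{p\to p}$ for all $n$. Thus $r_p(\mathcal A_L)\le1/c$, and (4.4) follows.

*Step 5. Proof of* (ii). Now take $\mu<2b(h)^{-1/\beta}$ in Step 1. By Lemma 2.2(iii), with $z=h$, there are $\theta\in(0,h)$ and $\zeta>0$ such that
$$\kappa(\theta)\mu<2\zeta<2(h-\theta).$$
Put $\frac1{p_0}=h-\zeta$ and $\frac1{p_1}=h+\zeta$. Marking only one factor of largest index gives
$$\mathcal R_L\le I+\sum_{M\ge0}\mathcal R_{0,M}\mathcal A_M\mathcal R_{0,M}.$$
By Lemma 4.3, (4.5) and (4.6), the $M$-th term has norm at most $K(1+M)^8e^{(\kappa(\theta)\mu-2\zeta)M}$ from $L^{p_0}$ to $L^{p_1}$. The series converges. ∎

**Proposition 4.5.** (i) *Let $p$ be admissible and $c=1/b(\theta_p)$. Let $L(s)=c(T-s)^{-\beta}$ if $p\ge\frac2{1-\beta}$, and $L(s)=cs^{-\beta}$ otherwise. Then $[L]=c$, and $\mathcal R_L\eta\notin L^p$ for some nonnegative $\eta\in L^p$. In particular, equality holds in (4.4).*

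(ii) *Let $c=1/b(h)$ and $L(s)=c|s-T/2|^{-\beta}$. Then $[L]=2^\beta c$, and $\mathcal R_L1=+\infty$ on $(T/2,T)$.*

*Proof.* The values of $[L]$ are immediate.

(i) In the first case $\sigma(c)=1/p$. By (3.3) and Lemma 2.4(ii),
$$\mathcal R_L1(t)=V_c\Big(\log\frac T{T-t}\Big)\ge\Big(\frac T{T-t}\Big)^{\sigma(c)},\tag{4.10}$$
and this is not in $L^p$.

In the second case, for $\nu<1/p$, the function $t^{-\nu}$ is an eigenfunction of $\mathcal A_L$ in $L^p$, with eigenvalue $c\,b(1-\beta-\nu)$. This eigenvalue increases to $1$ as $\nu\uparrow1/p$. So there are $\eta_j\ge0$ with $\|\eta_j\|_p=1$ and $\|\mathcal R_L\eta_j\|_p\ge4^j$. Take $\eta=\sum_j2^{-j}\eta_j$.

In both cases $\mathcal R_L$ is unbounded, so $r_p(\mathcal A_L)\ge1$.

(ii) By scaling, let $T=2$. Put $Y=\mathcal R_L1$, so that $Y=1+\mathcal A_LY$. As in (4.10), $Y(s)\ge(1-s)^{-h}$ on $(0,1)$. Let $g(t)=(t-1)^{-h}\mathbf 1_{(1,2)}(t)$. For $1<t<2$,
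$$\int_0^1\frac{L(s)Y(s)}{(t-s)^{1-\beta}}ds\ge c\,(2(t-1))^{\beta-1}\int_0^{t-1}r^{-\beta-h}dr=c'g(t),$$
with $c'>0$. Thus $Y\ge c'g+\mathcal A_L(\mathbf 1_{(1,2)}Y)$. Since $1-\beta-h=h$, we have $\mathcal A_Lg=c\,b(h)g=g$. By induction, $Y\ge nc'g$ for every $n$. ∎

### 4.3. Well-posedness in $L^p$ space

Let $(U,\rho)$ be a separable metric space, and fix $u_0\in U$. Let $\mathscr U^p$ be the set of measurable $u:[0,T]\to U$ with $\rho(u(\cdot),u_0)\in L^p$. We use the structural bounds of [12], with a weaker condition on $L$.

**(H)** The map $f$ is measurable, with values in $\mathbb R^d$. There are measurable $L,L_0\ge0$, with $[L]<\infty$, such that (1.2) holds and
$$|f(t,s,0,u)|\le\frac{L(s)\rho(u,u_0)+L_0(s)}{(t-s)^{1-\beta}},\qquad0\le s<t\le T,\ u\in U.$$

**Theorem 4.6.** *Let* (H) *hold.*

(i) *Let $p$ be admissible, let $L_0\in L^{p/(1+\beta p)}$, and assume (1.5). Then, for all $\eta\in L^p$ and $u\in\mathscr U^p$, equation (1.1) has a unique solution in $L^p$. The solutions for data $(\eta_1,u_1)$ and $(\eta_2,u_2)$ satisfy*
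$$\|y_1-y_2\|_p\le\|\mathcal R_L\|_{p\to p}\,\|a\|_p,\tag{4.11}$$
*where $\|\mathcal R_L\|_{p\to p}<\infty$ and*
$$a(t)=|\eta_1(t)-\eta_2(t)|+\int_0^t\big|f(t,s,y_1(s),u_1(s))-f(t,s,y_1(s),u_2(s))\big|\,ds.$$

(ii) *Assume (1.6), and let $\eta$, $L_0$ and $\rho(u(\cdot),u_0)$ be bounded. Then (1.1) has a solution in $L^{p_1}$ for some admissible $p_1$.*

(iii) *Existence in* (i) *can fail when equality holds in (1.5). When equality holds in (1.6), there may be no a.e. finite solution, even for $\eta\equiv1$.*

*Proof.* Let $\mathcal Ty$ denote the right-hand side of (1.1). Then
$$|\mathcal T0|\le|\eta|+\mathcal A_L\rho(u,u_0)+\mathcal IL_0,\qquad|\mathcal Ty-\mathcal T\tilde y|\le\mathcal A_L|y-\tilde y|.\tag{4.12}$$

(i) By Lemma 2.1 and Theorem 4.4(i), $\mathcal T$ maps $L^p$ into itself and $r_p(\mathcal A_L)<1$. So some power of $\mathcal T$ is a contraction, and $\mathcal T$ has a unique fixed point. Iterating $|y_1-y_2|\le a+\mathcal A_L|y_1-y_2|$ gives (4.11).

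(ii) Take $p_0,p_1$ from Theorem 4.4(ii), and put $y^n=\mathcal T^n0$. By (4.12), $y^1\in L^{p_0}$ and
$$\sum_{n\ge0}|y^{n+1}-y^n|\le\mathcal R_L|y^1|\in L^{p_1}.$$
Hence $y^n$ converges in $L^{p_1}$. Since $\mathcal T$ is continuous on that space, the limit solves (1.1).

(iii) Take $d=1$ and $f=L(s)|y|(t-s)^{\beta-1}$. If $\eta\ge0$, every solution is nonnegative, and iteration gives $y\ge\mathcal R_L\eta$ a.e. Now use Proposition 4.5. ∎

The linear generator $L(s)y(t-s)^{\beta-1}$ shows that the constant in (4.11) is the best possible for a given $L$. So $N_p(A)$ is the worst stability constant referred to in (1.7).

### 4.4. Special cases

*1. Finitely many singular instants.* Consider the weights of [12]:
$$L(s)=\bar L(s)\prod_i|s-s_i|^{\alpha_i-1},\qquad0<s_i<T,\quad1-\beta\le\alpha_i<1,$$
where $\bar L\ge0$ is continuous and the $s_i$ are distinct. Put $\ell_i=\lim_{s\to s_i}|s-s_i|^\beta L(s)$. For admissible $p$,
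$$r_p(\mathcal A_L)=B(\theta_p,\beta)\max_i\ell_i.$$
For the upper bound, cut $[0,T]$ at the points $s_i$ and at the midpoints between them. The operator becomes block triangular, and (4.4) applies to each diagonal block. For the lower bound, take $0<c<\ell_i$ and compare $L$ with $c|s-s_i|^{-\beta}$ on a short interval on the appropriate side of $s_i$. Then apply Proposition 4.5(i).

*2. The operator norm can be larger.* Let $p=1/h$, $s_0=T/2$ and $L(s)=(2|s-s_0|)^{-\beta}$, so that $[L]=1$. Take $y(t)=|t-s_0|^{-\nu}$ with $0<\nu<h$. As $t$ tends to $s_0$ from the left and from the right, the ratio $\mathcal A_Ly/y$ tends respectively to
$$2^{-\beta}b(\nu)\qquad\text{and}\qquad2^{-\beta}\big[b(1-\beta-\nu)+B(1-\beta-\nu,\nu)\big],$$
uniformly for $\nu$ near $h$. As $\nu\uparrow h$, the $L^p$ mass of $y$ concentrates at $s_0$, equally on both sides. Since $B(h,h)=2\sin(\frac{\pi\beta}2)\,b(h)$, we get
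$$\|\mathcal A_L\|_{p\to p}\ge2^{-\beta}\Big(1+\sin\frac{\pi\beta}2\Big)b(h)>B(\theta_p,\beta)[L].$$
Thus (4.4) is false with the norm in place of the spectral radius.

## 5. Concluding Remarks

We have shown that power singularities are extremal among critical coefficients, both for well-posedness in $L^p$ and for existence with bounded data. We end with three comments.

- The restriction $p>\frac1{1-\beta}$ cannot be removed. For $1\le p\le\frac1{1-\beta}$ and any $c>0$, the function $L=cs^{-\beta}$ is not in the dual of $L^p$. Hence $\mathcal A_Ly\equiv+\infty$ on $(0,T]$ for some nonnegative $y\in L^p$.

- For $L\in L^{1/\beta}$, Theorem 3.1 and Lemma 2.2(i) show that $\mathcal R_L1(t)$ is finite exactly when $\int_0^tL(s)(t-s)^{\beta-1}ds$ is finite. This is relevant to the instant costs in [12]. We have not treated the maximum principle under (1.5).

- Theorem 4.6(ii) does not assert uniqueness, and Theorem 4.2 determines only the exponential rate of $N_p(A)$. The exact order of $N_p(A)$, and the description of all coefficients giving equality in (4.4), are left open.
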